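# Pruning and re-sorting for bipartite ranking

Claude

*Autonomous unpublished manuscript*

### How to prune a ranking tree whose leaves may change places

**Abstract** The best ranking supported by a partition is obtained by sorting its cells according to their rates of positive instances. Ranking trees, however, are pruned with the order of their leaves frozen. This paper studies the problem of finding the subtree with $K$ leaves whose empirical AUC is largest *after sorting*. We show that pruning with a fixed local criterion and then sorting can be arbitrarily suboptimal, even with a constant multiple of $K$ leaves. We then give a polynomial-time algorithm that returns a subtree with at most $2K-1$ leaves whose AUC is at least that of every subtree with $K$ leaves, in every order. An oracle inequality over all subtrees and all orders follows. The extra leaves are essentially unavoidable: the same task with $K+K^{1-\varepsilon}$ leaves is NP-hard. Finally, for a sample of size $n$, the exact problem can be solved in time $2^{O(n^{2/3})}$, and under the exponential time hypothesis it cannot be solved in time $2^{o(n^{2/3})}$.

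**Keywords** Ranking trees · AUC · Pruning · Concavification · Conditional gradient · Exponential time hypothesis

## 1 Introduction

In *bipartite ranking*, one observes instances $X_1,\dots,X_n$ in a space $\mathcal X$ with labels $Y_1,\dots,Y_n\in\{-1,+1\}$. The aim is to build a *scoring function* $s:\mathcal X\to\mathbb R$ that places positive instances above negative ones. Performance is commonly measured by the area under the ROC curve (AUC). When the rule must be interpretable, it is natural to take $s$ constant on the leaves of a small tree.

There are two ways to order these leaves. Probability estimation trees sort them by their rates of positive instances (Ferri et al. 2002; Provost and Domingos 2003). The TreeRank algorithm of Clémençon and Vayatis (2009) reads them from left to right. Clémençon, Depecker and Vayatis (2011) use both. They describe a ranking by a partition and a permutation, and their LeafRank splitting rule optimizes the permutation in a "concavification" step. Their pruning stage optimizes the partition, but keeps the order inherited from the tree. We ask what happens when the two are optimized together.

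The existing theory of pruning does not answer this question. Criteria that are sums over leaves or nodes can be optimized by dynamic programming (Breiman et al. 1984; Bohanec and Bratko 1994; Almuallim 1996), and the AUC with a frozen order is such a criterion. Harviainen et al. (2025) show that pruning for classification becomes hard if subtrees may be raised or if several trees vote. Dynamic programming extends to monotone functions of the two error counts (Demirović and Stuckey 2021), but after sorting, the AUC involves every pair of leaves. The closest work is that of Lin et al. (2020), who optimize the penalized AUC of sorted decision trees by branch and bound and reserve dynamic programming for additive losses. To our knowledge, neither a polynomial-time guarantee nor a hardness result was known for pruning under this criterion.

We establish both, and they nearly match. The best sorted subtree with $K$ leaves can be equalled in polynomial time with $K-1$ extra leaves, whereas doing so with $K^{1-\varepsilon}$ extra leaves is NP-hard. The algorithm calls an ordinary pruning routine repeatedly and overlays just two of the subtrees obtained. We also determine the cost of exact optimization, which is $2^{\Theta(n^{2/3})}$ under the exponential time hypothesis.

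Section 2 states the problem and expresses the AUC of a partition through a squared norm. Section 3 shows how the classical schemes fail. The algorithm and its statistical guarantee are presented in Sect. 4, and the complexity results in Sect. 5. All proofs are collected in Appendix A.

## 2 Background and preliminaries

We first fix the notation and define the problem. We then state the two elementary facts on which the analysis rests.

### 2.1 The bipartite setup

The sample consists of $n$ independent copies of a pair $(X,Y)$. Let $G$ and $H$ be the distributions of $X$ given $Y=+1$ and $Y=-1$. For independent $X_+\sim G$ and $X_-\sim H$,
$$\mathrm{AUC}(s)=\mathbb P\{s(X_+)>s(X_-)\}+\tfrac12\mathbb P\{s(X_+)=s(X_-)\}.$$
Replacing $G$ and $H$ by their empirical versions gives $\widehat{\mathrm{AUC}}(s)$. We assume that the sample contains $n_+\ge1$ positive and $n_-\ge1$ negative instances, and we set $\nu=n_+n_-$.

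The *count vector* $z(C)=(a,b)$ of a cell $C\subset\mathcal X$ records its numbers of negative and positive instances. Its *slope* is $b/a\in[0,\infty]$, and it is *pure* if $ab=0$. We write $|z|$ for the $\ell_1$ norm. For a finite partition $\mathcal P$ with $\#\mathcal P$ cells, set
$$\widehat{\mathrm{AUC}}(\mathcal P)=\max\{\widehat{\mathrm{AUC}}(s):\ s\text{ is constant on each cell of }\mathcal P\}.$$

### 2.2 Ranking trees and their subtrees

A *master tree* $\mathcal T$ is a binary tree of cells with root $\mathcal X$, in which the two children of an internal node partition it. We assume that every cell contains a training instance, so that $\mathcal T$ has fewer than $2n$ nodes. A *subtree* is specified by a set of internal nodes, its *splits*, that is closed under taking ancestors. We identify a subtree with the partition formed by its leaves.

**Definition 1** (SORTED PRUNING) Given the sample, a master tree and $K\ge1$, the *sorted pruning problem* is to find a subtree attaining
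$$A_K=\max\{\widehat{\mathrm{AUC}}(\mathcal P):\ \mathcal P\text{ is a subtree of }\mathcal T,\ \#\mathcal P\le K\}.$$
Its *penalized form* is to maximize $\widehat{\mathrm{AUC}}(\mathcal P)-\lambda\,\#\mathcal P$ for a given rational $\lambda\ge0$.

*The frozen order.* If the leaves of a subtree are instead read from left to right, its empirical AUC is
$$\frac12+\frac1{2\nu}\sum_{\text{splits}}(a_Rb_L-a_Lb_R),\tag{1}$$
where $(a_L,b_L)$ and $(a_R,b_R)$ are the count vectors of the two children. Freezing the order can lose almost everything. Take one instance at each point of $\{0,1\}^D$, labelled by parity, and the complete tree that tests the coordinates in turn. Only the last level contributes to (1), so no subtree exceeds $1/2+2^{-D}$, however its nodes are oriented. Sorting the leaves of the full tree gives an AUC of $1$.

*Combs.* Any binary tree whose leaves carry nonzero vectors of $\mathbb N^2$ is a master tree on the real line with threshold splits: place the instances of the $i$th leaf at the point $i$. We shall describe examples in this way, a vector standing for a tree with one leaf. Let $\mathrm{comb}(\mathcal T_1,\dots,\mathcal T_m)$ be the tree whose root has children $\mathcal T_1$ and $\mathrm{comb}(\mathcal T_2,\dots,\mathcal T_m)$, with $\mathrm{comb}(\mathcal T_m)=\mathcal T_m$. The $m-1$ splits that separate the $\mathcal T_i$ form its *spine*.

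### 2.3 The AUC of a partition as a squared norm

For $z=(a,b)$, define $\varphi(z)\in L^2(0,\infty)$ by $\varphi(z)=a\,\mathbb I_{(0,b/a)}$, with $\varphi(z)=0$ if $ab=0$. Then $\varphi(tz)=t\varphi(z)$ for $t\ge0$, and
$$k(z,z'):=\langle\varphi(z),\varphi(z')\rangle=\min(ab',a'b).$$
For a partition, put $\Phi_{\mathcal P}=\sum_{C\in\mathcal P}\varphi(z(C))$. All inner products $\langle\Phi_{\mathcal P},\Phi_{\mathcal P'}\rangle$ are nonnegative integers.

**Proposition 1** *The maximum defining $\widehat{\mathrm{AUC}}(\mathcal P)$ is attained by sorting the cells by decreasing slope, and*
$$\widehat{\mathrm{AUC}}(\mathcal P)=1-\frac{\|\Phi_{\mathcal P}\|^2}{2\nu}.\tag{2}$$
*Moreover, summing over unordered pairs of distinct cells,*
$$\|\Phi_{\mathcal P}\|^2=\nu-\sum_{\{C,C'\}}|\det(z(C),z(C'))|.\tag{3}$$

These facts are known in other forms. For the optimality of sorting, see Ferri et al. (2002) or Theorem 1 in Clémençon et al. (2011). Identity (2) is an empirical version of a formula of Barrett et al. (1998), and the same kernel is used in scheduling (Skutella 2001; Cole et al. 2011).

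**Definition 2** (OVERLAY) The *overlay* $\mathcal P\vee\mathcal P'$ of two partitions consists of the nonempty sets $C\cap C'$ with $C\in\mathcal P$ and $C'\in\mathcal P'$.

**Lemma 1** (OVERLAY INEQUALITY) *For any two finite partitions,*
$$\|\Phi_{\mathcal P\vee\mathcal P'}\|^2\le\langle\Phi_{\mathcal P},\Phi_{\mathcal P'}\rangle.$$

In geometric terms, this is the monotonicity of mixed areas (Schneider 2014). It says that an inner product between two partitions is always matched by the performance of a single finer partition.

## 3 The limits of classical pruning schemes

Cost-complexity pruning relies on a nested family of optimal subtrees and on a gain that can be evaluated at each node separately. Neither is available once the leaves are sorted.

*Optimal subtrees are not nested.* Consider the tree whose root has the two children
$$\mathrm{comb}\big((0,3),(3,0)\big)\quad\text{and}\quad\mathrm{comb}\big((1,1),(0,5),(5,0)\big).$$
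Here $2\nu=162$, and the least values of $\|\Phi_{\mathcal P}\|^2$ with $1,\dots,5$ leaves are $81,81,36,16,1$. For $20<162\lambda<22.5$, the unique penalized optimum has three leaves and splits the first child. For $15<162\lambda<20$, it has four leaves and does not split that child. Thus Theorem 3 of Clémençon et al. (2011), which gives a nested path for the frozen order, does not extend to sorted subtrees.

*Pruning first and sorting afterwards.* One might still hope that a standard criterion selects a good subtree when it is allowed more leaves.

**Definition 3** (LOCAL CRITERION) A *local criterion* evaluates a subtree by summing, over its splits, a symmetric gain $g(z,z')\ge0$ of the count vectors of the two children. We require that $g$ be homogeneous of some degree $\gamma>0$, vanish on proportional vectors, and satisfy $g((0,b),(a,0))>0$ for $a,b>0$.

This covers the decrease in the Gini index, the entropy or the number of classification errors. It also covers the frozen AUC (1) with the best orientation of each node, for which $g=|\det|$.

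**Proposition 2** (NO LOCAL CRITERION SUFFICES) *For every local criterion and every integer $c\ge1$, there are a sample, a master tree and an integer $K$ with the following property. Every subtree $\mathcal P$ that maximizes the criterion among subtrees with at most $cK$ leaves satisfies*
$$1-\widehat{\mathrm{AUC}}(\mathcal P)>c\,(1-A_K).$$

## 4 Pruning by overlaying two subtrees

Since no fixed criterion works, we learn the criterion from the tree. By (2), we want $\Phi_{\mathcal P}$ to have small norm. The conditional gradient method of Frank and Wolfe (1956) approaches the point of least norm in the convex hull of the candidates, and each of its steps is an additive problem. The squared norm of a convex combination is an average of inner products, so Lemma 1 converts it into a single overlay.

### 4.1 The algorithm

The procedure in Fig. 1 applies to any finite family $\mathbf P$ of partitions over which a sum of cell costs can be minimized.

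> **OVERLAY ALGORITHM**
>
> 1. (INPUT) A family $\mathbf P$, any $\mathcal P_1\in\mathbf P$, and a number of rounds $T\ge1$. Set $I_0=0$.
> 2. (ITERATIONS) For $t=1,\dots,T$:
>
>    (a) (UPDATE) Set $I_t(C)=I_{t-1}(C)+t\sum_{C'\in\mathcal P_t}k(z(C),z(C'))$.
>
>    (b) (ADDITIVE STEP) Choose $\mathcal P_{t+1}\in\mathbf P$ minimizing $\sum_{C\in\mathcal P}I_t(C)$.
> 3. (PAIRING) Choose $j\le T$ minimizing $\langle\Phi_{\mathcal P_j},\Phi_{\mathcal P_{T+1}}\rangle$.
> 4. (OUTPUT) Return $\widetilde{\mathcal P}=\mathcal P_j\vee\mathcal P_{T+1}$, sorted by decreasing slope.

**Fig. 1** The Overlay algorithm

**Theorem 1** (TWO PARTITIONS SUFFICE) *The output satisfies*
$$\widehat{\mathrm{AUC}}(\widetilde{\mathcal P})\ge\max_{\mathcal P\in\mathbf P}\widehat{\mathrm{AUC}}(\mathcal P)-\frac1{T+2}.$$
*If $T\ge2\nu$, the inequality holds without the last term.*

In general, overlaying multiplies the numbers of cells. For two subtrees of the same master tree it only adds them, which gives our main positive result.

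**Corollary 1** (PRUNING WITH TWICE AS MANY LEAVES) *For every sample, master tree and $K$, one can compute in $O(K^2n^3)$ arithmetic operations a subtree $\widetilde{\mathcal P}_K$ such that*
$$\#\widetilde{\mathcal P}_K\le2K-1\qquad\text{and}\qquad\widehat{\mathrm{AUC}}(\widetilde{\mathcal P}_K)\ge A_K.$$
*For $\epsilon\in(0,1)$, an AUC of at least $A_K-\epsilon$ is obtained with the same size bound in $O(K^2n/\epsilon)$ operations.*

Operation counts assume that the count vectors of the nodes are available. The theorem also applies to the growing stage.

**Corollary 2** (GROWING) *Let $\mathcal X=\{0,1\}^q$. In time $(2q+1)^D\,\mathrm{poly}(n,q,K)$ one can find two decision trees, each of depth at most $D$ and with at most $K$ leaves, whose overlay has empirical AUC at least that of every such tree with sorted leaves.*

*Remark 1* (RANDOMIZED RULES) Conditional gradient methods have been used for non-additive classification metrics, where they produce a randomized mixture of the iterates (Narasimhan et al. 2015). Here the output is deterministic and uses two iterates, whatever the accuracy required.

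### 4.2 Choosing the size

Suppose that $\mathcal X\subset\mathbb R^q$ and that each split of the master tree is defined by a union of leaves of a decision tree with at most $\kappa\ge1$ perpendicular cuts, as in LeafRank. The master tree may depend on the sample in any way. For $\delta\in(0,1)$, set
$$pen(K)=2\sqrt{\frac{32\,[\kappa K\log(256q(n+1))+\log(16/\delta)]}{\min(n_+,n_-)}}.$$
Let $\widehat K$ maximize $\widehat{\mathrm{AUC}}(\widetilde{\mathcal P}_K)-pen(2K)$ over $1\le K\le n$, and let $\widetilde s$ be the sorted scoring function of $\widetilde{\mathcal P}_{\widehat K}$. This rule is computed in polynomial time.

**Proposition 3** (ORACLE INEQUALITY OVER ALL ORDERS) *Conditionally on the labels, with probability at least $1-\delta$,*
$$\mathrm{AUC}(\widetilde s)\ge\mathrm{AUC}(s)-3\,pen(\#\mathcal P)$$
*for every subtree $\mathcal P$ and every scoring function $s$ that is constant on its cells.*

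When both classes have probability bounded away from zero, the penalty has order $\sqrt{\kappa K\log(nq)/n}$, as in Proposition 6(i) of Clémençon et al. (2011). The benchmark there consists of subtrees in their inherited order. Here it includes all their orders.

## 5 The complexity of exact pruning

We now ask whether the extra leaves are needed. The sample is part of the input, so the hardness results below do not rely on large weights written in binary.

The *exponential time hypothesis* (ETH) asserts that, for some $c>0$, 3-SAT on $v$ variables cannot be decided in time $O(2^{cv})$. By the sparsification lemma, it excludes time $2^{o(v+m)}$ for formulas with $m$ clauses (Impagliazzo et al. 2001).

**Theorem 2** (EXACT COMPLEXITY) *The sorted pruning problem and its penalized form:*

(i) *can be solved in time $2^{O(n^{2/3})}$;*

(ii) *are NP-hard, and cannot be solved in time $2^{o(n^{2/3})}$ unless ETH fails.*

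The exponent has the same origin in both parts. There are about $M^2$ distinct slopes among count vectors of norm at most $M$, and using all of them takes about $M^3$ instances. This limits the number of concave empirical ROC curves, by a count familiar from convex lattice polygons (Bárány and Pach 1992).

For the lower bound, we use one slope for each element of an exact cover problem, and arrange that covers correspond to subtrees with $\Phi_{\mathcal P}$ equal to a target $\Theta$. The difficulty is that we minimize $\|\Phi_{\mathcal P}\|^2$ rather than $\|\Phi_{\mathcal P}-\Theta\|^2$. The linear term $\langle\Phi_{\mathcal P},\Theta\rangle$ must therefore be neutralized exactly, using only $O(M)$ instances for each occurrence of an element. Lemma 2 in the Appendix does this.

The hardness persists when almost linearly many extra leaves are allowed.

**Theorem 3** (EXTRA LEAVES ARE NECESSARY) *Fix $\varepsilon\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns a subtree with at most $K+K^{1-\varepsilon}$ leaves and empirical AUC at least $A_K$.*

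*Remark 2* (SCOPE OF THE LOWER BOUNDS) The hard instances use one real feature and threshold splits. As in Proposition 2, the master tree is an arbitrary input. We do not claim that it is produced by a particular greedy growing rule.

## 6 Conclusion

Sorting the cells of a given partition is easy, and so is pruning a tree with a given order. Doing both optimally is NP-hard and, under ETH, takes time $2^{\Theta(n^{2/3})}$. With twice as many leaves, however, the optimum can be matched in polynomial time, and the number of extra leaves is optimal up to a factor $K^{o(1)}$. We leave open whether $(1+\delta)K$ leaves suffice for every fixed $\delta>0$. Our guarantees concern the worst case, and the gain from sorted pruning on real data remains to be measured.

## Appendix A: Proofs

### A.1 Proofs of Proposition 1 and Lemma 1

The quantity $\nu(1-\widehat{\mathrm{AUC}}(s))$ counts misordered positive–negative pairs, with weight $1/2$ for ties. A cell with vector $z=(a,b)$ contributes $ab/2=k(z,z)/2$. Two distinct cells contribute $ab'$ if the first is ranked higher, $a'b$ if it is ranked lower, and the average of the two if they are tied. This is at least $k(z,z')$, and sorting by decreasing slope gives equality for all pairs at once. Summing proves (2). Identity (3) follows by summing
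$$2k(z,z')=ab'+a'b-|\det(z,z')|$$
over ordered pairs of cells. In particular, $\|\Phi_{\mathcal P}\|^2\le\nu$.

As a minimum of two linear functions of its first argument, $k$ satisfies $k(z,w)+k(z',w)\le k(z+z',w)$. By symmetry, refining either partition cannot increase $\langle\Phi_{\mathcal P},\Phi_{\mathcal P'}\rangle$. Refining both to $\mathcal P\vee\mathcal P'$ proves Lemma 1. □

### A.2 Proof of Proposition 2

Set
$$r=100c^2,\quad m=c(r+1)-1,\quad\ell=m+r+2,\quad W=r\ell,\quad K=(r+1)\ell.$$
Let $z_i=(2^i,2^{m-i})$ for $0\le i\le m$, so that $k(z_i,z_j)=2^{m-|i-j|}$. For $z=(a,b)$, define the branch
$$\mathcal B(z)=\mathrm{comb}\big(z,\dots,z,(0,Wb),(Wa,0)\big),$$
with $\ell-1$ copies of $z$. It has $\ell$ splits. Only the last has a nonzero gain, which we denote by $g_0(z)$.

Choose $i_0$ minimizing $g_0(z_i)$. The master tree is the comb formed by $r$ copies of $\mathcal B(z_{i_0})$, the $m$ branches $\mathcal B(2z_i)$ with $i\ne i_0$, and finally $(0,B)$ and $(B,0)$. Its spine is a subtree with $\ell$ leaves. By homogeneity, we can choose $B$ so that the last split of the spine gains more than all the branches together. The spine alone then scores more than any subtree missing that split.

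A maximizer with at most $cK=(m+1)\ell$ leaves therefore contains the spine, and has at most $m\ell$ further splits. Since $g_0(2z_i)=2^\gamma g_0(z_i)>g_0(z_{i_0})>0$, it spends all of them on the branches $\mathcal B(2z_i)$. It thus has $r$ leaves with vector $(W+\ell-1)z_{i_0}$, and its squared norm is at least $r^2W^22^m$.

Now consider the subtree that contains the spine and the $r$ copies of $\mathcal B(z_{i_0})$ in full. It has $K$ leaves. Its function $\Phi$ equals $\sum_it_i\varphi(z_i)$, where $t_{i_0}=r(\ell-1)$ and $t_i=2(W+\ell-1)$ otherwise. All the $t_i$ are at most $4W$, so
$$\|\Phi\|^2\le16W^2\sum_{i,j}2^{m-|i-j|}\le48(m+1)W^22^m.$$
The ratio of the two squared norms is at least $r^2/(48c(r+1))\ge r/(96c)>c$. We conclude by (2). □

### A.3 Proofs of Theorem 1 and its corollaries

Write $\Phi_t=\Phi_{\mathcal P_t}$. Let $\mathcal P^*$ minimize $\|\Phi_{\mathcal P}\|^2$ over $\mathbf P$, with value $Q$. Set
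$$\Psi_t=\frac2{t(t+1)}\sum_{j=1}^tj\,\Phi_j,\qquad h_t=\|\Psi_t\|^2-Q.$$
The additive step minimizes $\langle\Phi_{\mathcal P},\Psi_t\rangle$ over $\mathbf P$. Hence
$$2\langle\Phi_{t+1},\Psi_t\rangle\le2\langle\Phi_{\mathcal P^*},\Psi_t\rangle\le Q+\|\Psi_t\|^2.\tag{4}$$

We bound $h_t$ by the usual conditional gradient argument (see Jaggi 2013). With $\theta=2/(t+2)$, we have $\Psi_{t+1}=(1-\theta)\Psi_t+\theta\Phi_{t+1}$. Expanding the square and using (4) and $\|\Phi_{t+1}\|^2\le\nu$ gives
$$\|\Psi_{t+1}\|^2\le(1-\theta)\|\Psi_t\|^2+\theta(1-\theta)Q+\theta^2\nu.$$
Thus $h_{t+1}\le(1-\theta)h_t+\theta^2\nu$. Since $h_1\le\nu$ and $(t+1)/(t+2)^2\le1/(t+3)$, induction yields $h_t\le4\nu/(t+2)$.

The number $\langle\Psi_T,\Phi_{T+1}\rangle$ is a weighted average of the inner products compared in the pairing step. By Lemma 1 and (4),
$$\|\Phi_{\widetilde{\mathcal P}}\|^2\le\min_{j\le T}\langle\Phi_j,\Phi_{T+1}\rangle\le\langle\Psi_T,\Phi_{T+1}\rangle\le Q+\frac{2\nu}{T+2}.$$
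The first assertion follows from (2). If $T\ge2\nu$, the last fraction is less than $1$. Both $\|\Phi_{\widetilde{\mathcal P}}\|^2$ and $Q$ are integers, so $\|\Phi_{\widetilde{\mathcal P}}\|^2\le Q$. □

*Proof of Corollary 1.* Let $\mathbf P$ be the family of subtrees with at most $K$ leaves. The overlay of two subtrees is the subtree whose set of splits is the union of theirs. It has at most $2(K-1)$ splits, hence at most $2K-1$ leaves.

For the additive step, let $V(C,j)$ be the least cost of a subtree rooted at $C$ with at most $j$ leaves. It equals $I_t(C)$ if $j=1$ or if $C$ is a leaf of $\mathcal T$. Otherwise, with $C'$ and $C''$ the children of $C$,
$$V(C,j)=\min\Big\{I_t(C),\ \min_{0<l<j}\big[V(C',l)+V(C'',j-l)\big]\Big\}.\tag{5}$$
A round therefore takes $O(K^2n)$ operations on integers of $O(\log(nT))$ bits, and the pairing takes $O(TK^2)$. Choose $T=2\nu\le n^2/2$, or $T=\lceil1/\epsilon\rceil$. □

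*Proof of Corollary 2.* Every cell is a conjunction of at most $D$ literals, and there are at most $(2q+1)^D$ such conjunctions. Run (5) on them, minimizing also over the coordinate tested and allowing no split of a conjunction of $D$ literals. This performs the additive step, and Theorem 1 applies with $T=2\nu$. □

### A.4 Proof of Proposition 3

We use the Vapnik–Chervonenkis inequality (Devroye et al. 1996, Theorem 12.5). If a class of sets has at most $S$ traces on any $m$ points, the empirical measure of $m$ i.i.d. points deviates from the true measure by more than $t$ on some member with probability at most $8Se^{-mt^2/32}$.

Let $\mathcal U_K$ be the class of unions of leaves of all trees with at most $K$ leaves whose splits have the stated form. This class does not depend on the sample. By adding redundant splits, we may count only trees with exactly $K$ leaves and exactly $\kappa$ cuts per split.

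On at most $n$ points, perpendicular cuts have at most $q(n+1)$ traces. A splitting tree has at most $4^\kappa$ shapes and $2^{\kappa+1}$ labellings of its leaves, so the splits have at most $(16q(n+1))^\kappa$ traces. The number of traces of $\mathcal U_K$ is therefore at most
$$4^K2^K(16q(n+1))^{\kappa K}\le(128q(n+1))^{\kappa K}.$$

Given the labels, the two classes are i.i.d. samples from $G$ and $H$. For each class and each $K$, the deviation on $\mathcal U_K$ exceeds $pen(K)/2$ with probability at most $2^{-K}\delta/2$. Outside an event of probability at most $\delta$, none of these deviations occurs.

Let $s$ be constant on the cells of a subtree with at most $K$ leaves. All its upper and lower level sets belong to $\mathcal U_K$. In
$$\mathrm{AUC}(s)=\frac12\int\big[G\{s>s(x)\}+G\{s\ge s(x)\}\big]\,H(dx),$$
replacing $G$ by its empirical version changes the value by at most $pen(K)/2$. After exchanging the order of integration, the same is true for $H$. Hence $|\mathrm{AUC}(s)-\widehat{\mathrm{AUC}}(s)|\le pen(K)$. With $K=\#\mathcal P$, the definition of $\widehat K$ and Corollary 1 give
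$$\begin{aligned}\mathrm{AUC}(\widetilde s)&\ge\widehat{\mathrm{AUC}}(\widetilde{\mathcal P}_{\widehat K})-pen(2\widehat K)\\&\ge A_K-pen(2K)\ \ge\ \mathrm{AUC}(s)-pen(K)-pen(2K).\end{aligned}$$
Finally, $pen(2K)\le\sqrt2\,pen(K)$. □

### A.5 Proof of Theorem 2(i)

Call a vector of $\mathbb N^2$ *primitive* if its coordinates are coprime. The *profile* of a collection of disjoint cells is the family of integers $(m_v)$, indexed by primitive vectors, such that the count vectors proportional to $v$ add up to $m_vv$. Profiles add under disjoint unions, determine $\Phi=\sum_vm_v\varphi(v)$, and satisfy $\sum_vm_v|v|\le n$.

For any $u>0$, the number of profiles is therefore at most $e^{un}\prod_v(1-e^{-u|v|})^{-1}$. At most $2l$ vectors have norm $l\ge1$, so the logarithm of the product is at most
$$\sum_{j\ge1}\frac1j\sum_{l\ge1}2l\,e^{-ujl}=\sum_{j\ge1}\frac1{2j\sinh^2(uj/2)}\le\frac2{u^2}\sum_{j\ge1}\frac1{j^3}\le\frac3{u^2}.$$
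Taking $u=n^{-1/3}$ shows that there are at most $\exp(4n^{2/3})$ profiles.

At each node, list the pairs (profile, number of leaves) attained by subtrees rooted there, with one witness for each. The list consists of the node left unsplit and all sums of two entries, one from the list of each child. All lists are thus computed in time $\mathrm{poly}(n)\exp(8n^{2/3})$. The list at the root solves both problems. □

### A.6 Proof of Theorem 2(ii)

An instance of *exact cover* is a family $\mathcal S$ of nonempty sets with union $U$. The question is whether some subfamily partitions $U$. Let $N=\sum_{S\in\mathcal S}|S|$, so that $|U|\le N$ and $|\mathcal S|\le N$.

The standard reduction from 3-SAT has linear size. Its elements are the variables, the clauses and the occurrences of literals. For each variable and truth value, take the set containing the variable and the occurrences that this value makes false. For each occurrence $o$ in a clause $c$, take $\{c,o\}$ and $\{o\}$. An exact cover exists if and only if the formula is satisfiable. Exact cover is therefore NP-hard, and under ETH it cannot be decided in time $2^{o(N)}$. It suffices to reduce it in polynomial time to sorted pruning with $n=O(N^{3/2})$.

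*The target.* Set
$$M=\max\{10^7,\lceil\sqrt{6N}\rceil\},\qquad R=10^6M,\qquad L=10^7M^3,$$
so that $M^3\le L\le M^4$. The number of coprime pairs $1\le b<a\le M$ is at least
$$\frac12\Big[M^2\Big(1-\sum_{d\ge2}d^{-2}\Big)-1\Big]\ge\frac{M^2}6\ge N.$$
We can thus assign to the elements $x\in U$ vectors $w_x=(a_x,b_x)\in\{1,\dots,M\}^2$ with distinct slopes in $(0,1)$.

For $1\le i\le6$, let $e_i=(1,i)$. Put $L_1=L_6=L$ and $L_i=L+M^{i-2}$ for $2\le i\le5$. Define
$$\Theta=\sum_{x\in U}\varphi(w_x)+\sum_{i=1}^6L_i\varphi(e_i),\qquad I(z)=\langle\varphi(z),\Theta\rangle,\qquad\tau=\|\Theta\|^2.$$
The function $I$ is nonnegative, homogeneous of degree one, zero on pure vectors, and integer-valued on $\mathbb N^2$. The function $k(\cdot,(a,b))$ is $\max(a,b)$-Lipschitz. Since $NM\le L$ and $L_i\le2L$, it follows that
$$|I(z)-I(z')|\le43L\,|z-z'|.\tag{6}$$
Furthermore, $I(e_i)=\sum_xb_x+\sum_jL_j\min(i,j)$. Hence $I(e_1)\ge6L$, and
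$$I(e_6)-I(e_5)=L,\qquad2I(e_i)-I(e_{i-1})-I(e_{i+1})=L_i\quad(2\le i\le5).\tag{7}$$

Let $J=100M\sum_iI(e_i)$. By (6) and $\sum_i|e_i|=27$, we have $J\le2\cdot10^5LM$. The next lemma completes every $w_x$ by short vectors so that the total cost is exactly $J$.

**Lemma 2** *For each $x\in U$, one can compute integers $m_{x,1},\dots,m_{x,6}\in[1,200M]$ such that*
$$I(w_x)+\sum_{i=1}^6m_{x,i}I(e_i)=J.$$

*Proof* By (6), $0\le I(w_x)\le86LM$. Divide by $L$ and write the remainder, which is less than $M^4$, in base $M$:
$$I(w_x)=dL+\sum_{i=2}^5d_iM^{i-2}=\Big(d-\sum_{i=2}^5d_i\Big)L+\sum_{i=2}^5d_iL_i,$$
where $0\le d\le86M$ and $0\le d_i<M$. Substituting (7) gives $I(w_x)=\sum_ic_iI(e_i)$ with integers $|c_i|\le88M$. Take $m_{x,i}=100M-c_i$. □

*The branches.* For $S\in\mathcal S$, let $\mathcal B_S$ be the comb with the following leaves, in this order:

- the seven vectors $w_x,m_{x,1}e_1,\dots,m_{x,6}e_6$, for each $x\in S$;
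- $|S|-1$ copies of $(1,0)$;
- two pure vectors $(0,b_S)$ and $(a_S,0)$, chosen so that the root has vector $|S|Re_1$.

The first $8|S|-1$ leaves have norm at most $1400M$. Since $8\cdot1400M<R$, both $a_S$ and $b_S$ are positive. The branch has $8|S|$ splits, and each of its subtrees consists of the first $j$ splits for some $j$. We call it *closed* if $j=0$ and *open* if $j=8|S|$.

Define the *cost* of a subtree as the sum of $I$ over its leaves, and set
$$\rho=\frac{R\,I(e_1)-J}8.$$
Then $2\rho$ is an integer, and $\rho\ge725000\,LM>43L\cdot1400M$. The closed branch costs $|S|R\,I(e_1)$. By Lemma 2, the open branch costs $|S|J$. If $0<j<8|S|$, the last leaf of the subtree differs from the root by a vector of norm at most $1400Mj$. By (6), that leaf alone costs more than $|S|R\,I(e_1)-\rho j$. In all cases,
$$\text{cost of }\mathcal B_S\text{ with }j\text{ splits}\ \ge\ |S|R\,I(e_1)-\rho j,\tag{8}$$
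with equality if and only if the branch is closed or open.

*The master tree.* Define
$$l_i=L_i-\sum_{x\in U}m_{x,i}-\mathbb I\{i=1\}(N-|U|)R.$$
These integers are positive, because $L>200M^3+10^6M^3$. Set
$$K=|\mathcal S|+8+8|U|,\qquad B=\big\lceil\sqrt{\tau+2\rho K+1}\,\big\rceil,$$
$$\mathcal T=\mathrm{comb}\big((\mathcal B_S)_{S\in\mathcal S},\ l_1e_1,\dots,l_6e_6,\ (0,B),\ (B,0)\big).$$
We have $\tau=O(M^6)$, $\rho=O(M^4)$ and $K=O(M^2)$, so $B=O(M^3)$. The sample size is therefore
$$n=2NR+\sum_il_i|e_i|+2B=O(M^3)=O(N^{3/2}),$$
and the construction takes polynomial time.

**Lemma 3** *If an exact cover exists, some subtree of $\mathcal T$ has $\#\mathcal P=K$ and $\|\Phi_{\mathcal P}\|^2=\tau$. Otherwise, every subtree satisfies*
$$\|\Phi_{\mathcal P}\|^2+2\rho\,\#\mathcal P\ge\tau+2\rho K+1.\tag{9}$$

*Proof* The spine has $|\mathcal S|+8$ leaves. Given an exact cover, take the spine, open the branches of the cover, and keep the others closed. This adds $8|U|$ leaves. The vectors of the closed branches add up to $(N-|U|)Re_1$, so the definition of the $l_i$ gives $\Phi_{\mathcal P}=\Theta$.

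Suppose now that there is no exact cover. If $\mathcal P$ does not contain the whole spine, one of its leaves has both counts at least $B$. Then $\|\Phi_{\mathcal P}\|^2\ge B^2$, and (9) holds.

Assume that $\mathcal P$ contains the spine. By Lemma 2 and the definition of the $l_i$,
$$\tau=\sum_xI(w_x)+\sum_iL_iI(e_i)=|U|J+(N-|U|)R\,I(e_1)+\sum_il_iI(e_i).$$
The spine with all branches closed therefore costs
$$NR\,I(e_1)+\sum_il_iI(e_i)=\tau+8\rho|U|.$$
The subtree $\mathcal P$ has $\#\mathcal P-|\mathcal S|-8$ splits inside the branches, and its cost is $\langle\Phi_{\mathcal P},\Theta\rangle$. Summing (8) gives
$$\langle\Phi_{\mathcal P},\Theta\rangle=\tau+\rho(K-\#\mathcal P)+\Delta,$$
where $\Delta\ge0$, and $\Delta=0$ only if every branch is closed or open. Expanding $\|\Phi_{\mathcal P}-\Theta\|^2$ now yields
$$\|\Phi_{\mathcal P}\|^2+2\rho\,\#\mathcal P-(\tau+2\rho K)=\|\Phi_{\mathcal P}-\Theta\|^2+2\Delta.$$

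The left side is an integer, so it remains to show that the right side is not zero. If it were, every branch would be closed or open, and $\Phi_{\mathcal P}=\Theta$. The only leaves with slope in $(0,1)$ would then be the vectors $w_x$ in open branches. At the point $b_x/a_x$, the step function $\Theta$ drops by $a_x$, while $\Phi_{\mathcal P}$ drops by $a_x$ times the number of open branches $\mathcal B_S$ with $x\in S$. That number would equal one for every $x$, giving an exact cover. □

By Lemma 3, an exact cover exists if and only if $A_K\ge1-\tau/(2\nu)$. Likewise, for $\lambda=\rho/\nu$, it exists if and only if the penalized optimum is at least $1-(\tau+2\rho K)/(2\nu)$. This proves Theorem 2(ii). □

### A.7 Proof of Theorem 3

Let $\mathcal T,K,\tau,\rho,\nu$ refer to the instance of Sect. A.6. Take an integer $r$, polynomially bounded in $N$, such that $r^\varepsilon>4\rho K$. For $1\le j\le r$, form $\mathcal T_j$ by applying to every count vector of $\mathcal T$ the linear map
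$$(a,b)\longmapsto\big(a+b,\ ja+(j+1)b\big).$$
This map has determinant one, and all slopes in $\mathcal T_j$ lie in $[j,j+1]$. Let $(\bar a_j,\bar b_j)$ be the vector at the root of $\mathcal T_j$, and set
$$\tau_0=\sum_j(\bar a_j\bar b_j-\nu)+2\sum_{j<j'}\bar a_{j'}\bar b_j,\qquad\tau'=\tau_0+r\tau,\qquad K'=rK+2.$$
The new master tree is $\mathrm{comb}(\mathcal T_1,\dots,\mathcal T_r,(0,B'),(B',0))$, where $B'=\lceil\sqrt{\tau'+1}\,\rceil$. Its sample size is polynomial in $N$. Any subtree with $\|\Phi_{\mathcal P}\|^2\le\tau'$ must contain the new spine.

A subtree containing this spine corresponds to $r$ subtrees $\mathcal P_1,\dots,\mathcal P_r$ of $\mathcal T$, and has $2+\sum_j\#\mathcal P_j$ leaves. Since determinants are preserved, (3) shows that the ordered pairs of cells within $\mathcal T_j$ contribute $\bar a_j\bar b_j-\nu+\|\Phi_{\mathcal P_j}\|^2$ to its squared norm. For a vector $(a,b)$ in $\mathcal T_j$ and a vector $(a',b')$ in $\mathcal T_{j'}$ with $j<j'$, the slopes are ordered, so the kernel equals $a'b$. These terms add up to $\bar a_{j'}\bar b_j$. Hence
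$$\|\Phi_{\mathcal P}\|^2=\tau_0+\sum_{j=1}^r\|\Phi_{\mathcal P_j}\|^2.$$

If an exact cover exists, Lemma 3 gives a subtree with $K'$ leaves and squared norm $\tau'$. If none exists and $\|\Phi_{\mathcal P}\|^2\le\tau'$, summing (9) over $j$ gives
$$r\tau\ge\sum_j\|\Phi_{\mathcal P_j}\|^2\ge r\tau+r-2\rho(\#\mathcal P-K').$$
It follows that
$$\#\mathcal P-K'\ge\frac r{2\rho}>2Kr^{1-\varepsilon}\ge(K')^{1-\varepsilon}.$$
An algorithm as in the statement, run with budget $K'$, would therefore return a subtree of squared norm at most $\tau'$ if and only if an exact cover exists. □

## References

Almuallim, H. (1996). An efficient algorithm for optimal pruning of decision trees. *Artificial Intelligence*, *83*, 347–362.

Bárány, I., & Pach, J. (1992). On the number of convex lattice polygons. *Combinatorics, Probability and Computing*, *1*, 295–302.

Barrett, H., Abbey, C., & Clarkson, E. (1998). Objective assessment of image quality III: ROC metrics, ideal observers, and likelihood-generating functions. *Journal of the Optical Society of America A*, *15*, 1520–1535.

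Bohanec, M., & Bratko, I. (1994). Trading accuracy for simplicity in decision trees. *Machine Learning*, *15*, 223–250.

Breiman, L., Friedman, J., Olshen, R., & Stone, C. (1984). *Classification and regression trees*. Wadsworth.

Clémençon, S., & Vayatis, N. (2009). Tree-based ranking methods. *IEEE Transactions on Information Theory*, *55*, 4316–4336.

Clémençon, S., Depecker, M., & Vayatis, N. (2011). Adaptive partitioning schemes for bipartite ranking. *Machine Learning*, *83*, 31–69.

Cole, R., Correa, J., Gkatzelis, V., Mirrokni, V., & Olver, N. (2011). Inner product spaces for MinSum coordination mechanisms. In *Proceedings of STOC*.

Demirović, E., & Stuckey, P. (2021). Optimal decision trees for nonlinear metrics. In *Proceedings of AAAI*.

Devroye, L., Györfi, L., & Lugosi, G. (1996). *A probabilistic theory of pattern recognition*. Springer.

Ferri, C., Flach, P., & Hernández-Orallo, J. (2002). Learning decision trees using the area under the ROC curve. In *Proceedings of ICML*.

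Frank, M., & Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, *3*, 95–110.

Harviainen, J., Sommer, F., Sorge, M., & Szeider, S. (2025). Optimal decision tree pruning revisited: algorithms and complexity. In *Proceedings of ICML*. arXiv:2503.03576.

Impagliazzo, R., Paturi, R., & Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, *63*, 512–530.

Jaggi, M. (2013). Revisiting Frank–Wolfe: projection-free sparse convex optimization. In *Proceedings of ICML*.

Lin, J., Zhong, C., Hu, D., Rudin, C., & Seltzer, M. (2020). Generalized and scalable optimal sparse decision trees. In *Proceedings of ICML*. arXiv:2006.08690.

Narasimhan, H., Ramaswamy, H., Saha, A., & Agarwal, S. (2015). Consistent multiclass algorithms for complex performance measures. In *Proceedings of ICML*.

Provost, F., & Domingos, P. (2003). Tree induction for probability-based ranking. *Machine Learning*, *52*, 199–215.

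Schneider, R. (2014). *Convex bodies: the Brunn–Minkowski theory* (2nd ed.). Cambridge University Press.

Skutella, M. (2001). Convex quadratic and semidefinite programming relaxations in scheduling. *Journal of the ACM*, *48*, 206–242.
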